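# WHEN SECOND-ORDER DATA GUARANTEE DIRECTIONAL LIPSCHITZIAN OPTIMAL SOLUTIONS: A CHARACTERIZATION WITHOUT CONSTRAINT QUALIFICATIONS

Claude

*Autonomous unpublished manuscript*

For a finite-dimensional nonlinear program perturbed in a fixed direction, we determine exactly which first and second derivatives at a feasible point force every $C^2$ program with these derivatives to have Lipschitzian local optimal solutions there. Neither a constraint qualification nor a Kuhn-Tucker multiplier is assumed. The criterion joins a curvature inequality to the stable solvability of a quadratic inclusion. It reduces to multiplier inequalities when the equality constraints have independent gradients or are kept affine. Derivatives that fail the criterion guarantee no Hölder exponent above $1/2$. For those that satisfy it, we find the best possible bounds on the Dini derivatives of the local optimal value.

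Key words: Nonlinear programming, directional Lipschitz stability, abnormal multipliers, second-order conditions, optimal value function.

## 1. INTRODUCTION

Let $I,J$ be finite index sets, fix $u\in\mathbb R^{I\cup J}$, and consider for $t\ge0$ the program with $C^2$ data

$$P(tu):\qquad \min f_0(x),\ x\in\mathbb R^n,\quad\text{s.t.}\quad f_i(x)\le tu_i\ (i\in I),\quad f_i(x)=tu_i\ (i\in J).$$

We ask when the derivatives of order at most two at a feasible point $x^*$ of $P(0)$ ensure that $P(tu)$ has optimal solutions $x(tu)$ near $x^*$, all satisfying $|x(tu)-x^*|=O(t)$.

Gauvin and Janin [8, Theorem 1], refining [7], obtained this estimate from three assumptions: the existence of a Kuhn-Tucker multiplier ($H_1$), Gollan's directional regularity condition [10] ($H_2$), and a second-order condition on a subspace ($H_3$). They suggested that their statement might be the most accurate possible. In its now standard form, the second-order condition is imposed only on the critical cone; see Shapiro [14], Auslender-Cominetti [3] and Bonnans-Shapiro [6, Chapters 4 and 5].

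Later work weakened the regularity assumption. Arutyunov and Izmailov [1], [2] treat abnormal problems by combining sufficient optimality conditions with estimates of the distance to the perturbed feasible set, obtained from conditions of 2-regularity type. Gfrerer and Klatte [9] prove upper Lipschitz and Hölder stability under qualifications that imply metric subregularity. For the optimal value, Janin [12] uses constant rank, and Bai and Ye [4] use directional Robinson stability. These results give sufficient conditions.

Our purpose is to give a necessary and sufficient condition, with no regularity assumed. Theorem 1 characterizes the second-order data for which the Lipschitz estimate holds in every $C^2$ program having those data. It improves the theorem of [8] and its standard form in three ways.

- Both $H_1$ and $H_2$ are removed. The theorem covers programs that are neither metrically subregular nor 2-regular.
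- It has a converse. Every sufficient condition for $C^2$ programs that involves only $u$ and the derivatives of order at most two at $x^*$ implies ours.
- It exhibits a gap. Data that guarantee some fixed rate $\varphi(t)=o(\sqrt t)$ already guarantee the rate $t$.

The converse concerns the data, so a particular program may be Lipschitzian for other reasons. Results that use information on a whole neighborhood, such as constant rank, are therefore not subsumed. Section 4 applies the same constructions to the optimal value function.

We allow any chosen set of affine constraints to be kept affine. Polyhedral side constraints are thus covered. So is a general $C^2$ dependence on $t$, by the device of Rockafellar recalled in [8]: replace $t$ in the functions by a new variable $s$ and add the affine constraint $s=t$.

## 2. ASSUMPTIONS AND PRELIMINARY RESULTS

Take $x^*=0$ and $f_0(0)=0$, and discard the inequalities inactive at $0$. Put $F=(f_i)_{i\in I\cup J}$, so that $F(0)=0$, and let

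$$K=\{\eta\mid \eta_i\le0\ (i\in I),\ \eta_i=0\ (i\in J)\},\qquad K^\circ=\{\lambda\mid\lambda_i\ge0\ (i\in I)\}.$$

The feasible set is $R(tu)=\{x\mid F(x)-tu\in K\}$. Fix a possibly empty set $L$ of indices of affine constraints, and put $V=\{\eta\mid\eta_i=0\ (i\in L)\}$.

The *second-order data* are the row vector $a=\nabla f_0(0)$, the matrix $A=F'(0)$, and

$$q_0(y)=\tfrac12f_0''(0)[y,y],\qquad q(y)=\tfrac12F''(0)[y,y]\in V.$$

A *realization* of the data is any pair $(f_0,F)$, of class $C^2$ near $0$, such that

$$f_0(x)=ax+q_0(x)+o(|x|^2),\qquad F(x)=Ax+q(x)+o(|x|^2),\qquad F(x)-Ax\in V.$$

Let $P_\rho(tu)$ be the program restricted to $|x|\le\rho$. A realization is *Lipschitz stable* if there are $\rho,\kappa,t_0>0$ such that, for $0\le t\le t_0$, the program $P_\rho(tu)$ has optimal solutions and all of them satisfy $|x|\le\kappa t$. The case $t=0$ says that $0$ is a strict local optimum of $P(0)$.

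The linearized program is described by

$$Z=\{y\mid Ay-u\in K\},\qquad v=\inf_{y\in Z}ay,\qquad Y=\{y\in Z\mid ay=v\}.$$

For $\beta\in\mathbb R\cup\{+\infty\}$ put $Z_\beta=\{y\in Z\mid ay\le\beta\}$. The critical cone is $D=\{d\mid Ad\in K,\ ad\le0\}$.

A Fritz John multiplier is a nonzero pair $(\lambda_0,\lambda)\in\mathbb R_+\times K^\circ$ with $\lambda_0a+\lambda^TA=0$. We use the sets

$$\Omega_1=\{\lambda\in K^\circ\mid a+\lambda^TA=0\},\qquad \Lambda=\{\lambda\in\Omega_1\mid-\lambda^Tu=v\},$$

$$\Omega_0=\{\mu\in K^\circ\mid\mu^TA=0\},\qquad N=\{\mu\in\Omega_0\mid\mu^Tu=0\}.$$

By linear programming duality, $Y$ and $\Lambda$ are nonempty exactly when $v$ is finite, and then $v=\max_{\lambda\in\Omega_1}(-\lambda^Tu)$. Assumption $H_1$ of [8] is $\Omega_1\ne\emptyset$. Assumption $H_2$ is $\mu^Tu>0$ for all $\mu\in\Omega_0\setminus\{0\}$, and it forces $N=\{0\}$.

When $N\neq\{0\}$, the quadratic terms can restrict feasibility. To express this, we introduce the polyhedral cone

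$$C=\{\eta\in V\mid Aw+\sigma u+\eta\in K\text{ for some }(w,\sigma)\in\mathbb R^n\times\mathbb R\}=\{\eta\in V\mid\mu^T\eta\le0\ \ \forall\mu\in N\}.\tag{1}$$

The two descriptions agree by Farkas' lemma. Every $x\in R(tu)$ satisfies

$$F(x)-Ax\in C,\tag{2}$$

$$f_0(x)\ge tv+(f_0(x)-ax)+\lambda^T(F(x)-Ax)\qquad(\lambda\in\Lambda).\tag{3}$$

For (2), take $(w,\sigma)=(x,-t)$ in (1). For (3), use $\lambda^T(F(x)-tu)\le0$.

Let $S\subset Z$ be a convex polyhedron, and write $\|e\|=\max_{j\le2}\sup|e^{(j)}|$. We say that the inclusion

$$q(y)\in C\tag{4}$$

is *stably solvable on $S$* if either $0\in S$, or there are $M,\varepsilon>0$ with the following property: for every $C^2$ map $e:\mathbb R^n\to V$ with $\|e\|\le\varepsilon$, some $y\in S$ satisfies $|y|\le M$ and $q(y)+e(y)\in C$. In particular $S$ must be nonempty.

We consider two alternative assumptions, one abnormal and one normal. Both depend only on the data.

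**$H_a$:** The inclusion (4) is stably solvable on $Z$, and for each $d\in D\setminus\{0\}$ some $\mu\in N$ satisfies $\mu^Tq(d)>0$.

**$H_n$:** The inclusion (4) is stably solvable on $Y$, and for each $d\in D\setminus\{0\}$ some $\lambda\in\Lambda$ satisfies $q_0(d)+\lambda^Tq(d)>0$.

Call the codimension of $\operatorname{span}C$ in $V$ the *corank*. It is zero if $J\subset L$, because $K\cap V\subset C$. If $L=\emptyset$ and $Z\ne\emptyset$, it equals $|J|$ minus the rank of the equality gradients. For corank at most one, stable solvability has an explicit form.

**Proposition 1.** *Let $S\subset Z$ be a convex polyhedron with $0\notin S$.*

*(a) If the corank is zero, (4) is stably solvable on $S$ if and only if some $y\in S$ satisfies $\mu^Tq(y)<0$ for all $\mu\in N\setminus V^\perp$.*

*(b) If the corank is one, let $\nu\in V$ be a unit vector orthogonal to $C$. Then (4) is stably solvable on $S$ if and only if there is $y\in S$ such that $q(y)\in\operatorname{ri}C$ and $\nu^Tq$ takes both signs on every neighborhood of $y$ in $S$.*

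*Proof.* (a) By (1), the condition says that $q(y)$ is interior to $C$ in $V$, which is clearly sufficient. For necessity, take $e\equiv-\eta^\circ$, where $\eta^\circ$ is a small interior point of $C$.

(b) Suppose the condition holds, and let $\Pi$ be the orthogonal projection onto $\operatorname{span}C$. There is a ball $U$ about $y$ on which $\Pi(q+e)\in C$ for all small $e$. Choose $y^\pm\in S\cap U$ with $\pm\nu^Tq(y^\pm)>0$. For small $e$, the function $\nu^T(q+e)$ vanishes somewhere on $[y^-,y^+]$, and at that point $q+e\in C$.

Conversely, assume stable solvability with constants $M,\varepsilon$. The choice $e\equiv\varepsilon\nu$ shows that the polynomial $\nu^Tq$ is not identically zero on $S$. Hence it vanishes identically on no nonempty relatively open subset of $S$. Take $\eta^\circ\in\operatorname{ri}C$ with $|\eta^\circ|\le\varepsilon/2$, and put

$$X=\{y\in S\mid |y|\le M,\ q(y)-\eta^\circ\in C\}.$$

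Then $q(X)\subset\operatorname{ri}C$. If the condition fails, $X$ is the disjoint union of the sets $X_\pm$ of its points near which $\pm\nu^Tq\ge0$ on $S$. Both are open in $X$, hence compact. Let $\psi$ be smooth, compactly supported, and equal to $\pm1$ near $X_\pm$.

For small $\delta>0$, the perturbation $e=-\eta^\circ+\delta\psi\nu$ admits a solution $y_\delta\in S$ with $|y_\delta|\le M$. It satisfies $\nu^Tq(y_\delta)+\delta\psi(y_\delta)=0$. As $\delta\downarrow0$, these points cluster at a point of $X_+$ or $X_-$, near which that equation is impossible. □

In any corank, Robinson's stability theorem [13] gives a sufficient condition: some $y\in S$ has $q(y)\in C$, and $0$ is interior in $V$ to $q(y)+q'(y)(S-y)-C$. This is a 2-regularity condition. Example 2 shows that it is not necessary, and we do not use it.

We shall use Hoffman's lemma [11]: the distance to the nonempty solution set of a finite linear system is at most a constant times the largest violation, and the constant depends only on the matrix. The first lemma turns stable solvability into feasible points.

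**Lemma 1.** *Let (4) be stably solvable on a convex polyhedron $S\subset Z$. For every realization and all small $t>0$, there are $y_t\in S$ and $x_t\in R(tu)$ with $y_t=O(1)$ and $x_t=ty_t+O(t^2)$.*

*Proof.* If $0\in S$, take $x_t=y_t=0$. Otherwise let $M,\varepsilon$ be as in the definition.

*Step 1: a polynomial choice of $(w,\sigma)$ in (1).* Put

$$W=\{(w,\sigma,\eta)\in\mathbb R^n\times\mathbb R\times V\mid Aw+\sigma u+\eta\in K\},\qquad\pi(w,\sigma,\eta)=\eta,$$

so that $\pi W=C$. Choose $\zeta^\circ\in\operatorname{ri}W$ such that $\eta^\circ=\pi\zeta^\circ$ has norm at most $\varepsilon/2$. Choose $r>0$ such that $\zeta^\circ+\zeta\in W$ whenever $\zeta\in\operatorname{span}W$ and $|\zeta|\le r$. Let $E:V\to\operatorname{span}W$ be linear, with $\pi E\eta=\eta$ on $\operatorname{span}C$.

By Hoffman's lemma, the convex sets $W\cap\pi^{-1}(\eta)$ depend continuously on $\eta\in C$ in the Hausdorff distance. Their point $s(\eta)$ of least norm is therefore continuous. Extend $s$ to $V$ by composing with the projection onto $C$.

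The continuous map $h=s-E\pi s$ takes values in $W_0=\operatorname{span}W\cap\ker\pi$. By Weierstrass' theorem and uniform continuity, there are a polynomial map $\tilde h:\mathbb R^n\to W_0$ and $\delta>0$ such that

$$|\tilde h(y)-h(\eta-\eta^\circ)|\le r\qquad\text{if }|y|\le M,\ \eta\in V,\ |\eta-q(y)|\le\delta.$$

Let $w(y,\eta)$ and $\sigma(y,\eta)$ be the first two components of the polynomial map

$$\Phi(y,\eta)=\zeta^\circ+\tilde h(y)+E(\eta-\eta^\circ).$$

If $|y|\le M$, $|\eta-q(y)|\le\delta$ and $\eta-\eta^\circ\in C$, then $\pi\Phi(y,\eta)=\eta$ and

$$\Phi(y,\eta)=s(\eta-\eta^\circ)+\big[\zeta^\circ+\tilde h(y)-h(\eta-\eta^\circ)\big]\in W.$$

For these $(y,\eta)$ we thus have

$$Aw(y,\eta)+\sigma(y,\eta)u+\eta\in K.\tag{5}$$

*Step 2: reduction to a perturbation of (4).* The $V$-valued maps $Q_t(z)=t^{-2}(F(tz)-tAz)$ converge to $q$ in $C^2$ on bounded sets. For small $t$ and $|y|<M+1$, the right side of

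$$z=y+t\big[\sigma(y,Q_t(z))\,y+w(y,Q_t(z))\big]$$

is a contraction of the ball $|z|\le M+2$. Its fixed point $z_t(y)$ is $C^2$ in $y$ by the implicit function theorem. Differentiating the equation twice shows that $z_t-\mathrm{id}$ and its first two derivatives are uniformly $O(t)$. Hence $Q_t\circ z_t\to q$ in $C^2$.

Let $\psi$ be smooth, equal to $1$ for $|y|\le M$, and supported in $|y|<M+1$. For small $t$, the map $e=\psi\,(Q_t\circ z_t-q)-\eta^\circ$ has $\|e\|\le\varepsilon$. So there is $y_t\in S$ with $|y_t|\le M$ such that $\eta=Q_t(z_t(y_t))$ satisfies $\eta-\eta^\circ\in C$. Also $|\eta-q(y_t)|\le\delta$ for small $t$.

Put $x_t=tz_t(y_t)$, and evaluate $w,\sigma$ at $(y_t,\eta)$. Since $1+t\sigma>0$, (5) gives

$$F(x_t)-tu=t(1+t\sigma)(Ay_t-u)+t^2(Aw+\sigma u+\eta)\in K.\qquad\square$$

For the converse we build realizations from perturbations with disjoint supports shrinking to $0$. This device comes from the theory of sufficiency of jets; see Bochnak-Łojasiewicz [5].

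A *patch* is a $C^2$ map $g:\mathbb R^n\to\mathbb R\times V$, together with a *shell* $\{\alpha\le|x|\le\alpha'\}$, $\alpha>0$, outside which it vanishes. Its *size* is $\sup|g''|$. A patch of size at most $\varepsilon$ satisfies

$$|g^{(j)}(x)|\le\varepsilon|x|^{2-j}\qquad(j=0,1,2).\tag{6}$$

Consider a sequence of patches with disjoint shells shrinking to $0$, whose sizes are at most $1$ and tend to $0$. By (6), their sum $g$ is $C^2$ and vanishes at $0$ with its first two derivatives. Thus

$$(f_0,F)(x)=\big(ax+q_0(x),\,Ax+q(x)\big)+g(x)$$

is a realization, which we call *assembled* from the patches. We also allow $g=0$. On each shell, the realization depends only on the corresponding patch. All assembled realizations satisfy

$$|f_0(x)-ax|\le\Gamma|x|^2,\qquad|F(x)-Ax|\le\Gamma|x|^2,\tag{7}$$

where $\Gamma$ depends only on the data.

Fix a smooth function $\chi$ equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. Multiplication by $\chi(x/s)$ or $1-\chi(x/s)$ preserves bounds of the form (6), up to a factor independent of $s>0$.

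For $\bar x\ne0$ and $\xi\in\mathbb R\times V$, the *correcting patch*

$$g(x)=\big[\chi(x/|\bar x|)-\chi(2x/|\bar x|)\big]\xi$$

takes the value $\xi$ at $\bar x$. Its shell is $|\bar x|/2\le|x|\le2|\bar x|$, and its size is $O(|\xi|/|\bar x|^2)$. Such patches will create feasible points. The next lemma provides patches that remove them.

**Lemma 2.** *Let $t\le\varphi(t)=o(\sqrt t)$. Suppose that $Z_\beta\neq\emptyset$ and that (4) is not stably solvable on $Z_\beta$. For each integer $k\ge1$ there is $\gamma>0$ with the following property. For all small $t>0$, there is a patch of size at most $1/k$ and outer radius $2k\varphi(t)$ such that every assembled realization containing this patch satisfies*

$$x\in R(tu),\quad|x|\le k\varphi(t)\quad\Longrightarrow\quad f_0(x)>t(\beta+\gamma).$$

*For $\beta=+\infty$, this means that there is no such $x$.*

*Proof.* Put $S=Z_\beta$. Since $0\notin S$, the number $r=\min\{1,\operatorname{dist}(0,S)/3\}$ is positive.

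*Step 1: removing all solutions near $S$.* Given $\varepsilon>0$, we construct $\delta\in(0,r]$ and a $C^2$ map $G:\mathbb R^n\to V$, vanishing for $|z|\le r$ and satisfying (6), such that

$$q(z)+G(z)\notin C\qquad\text{whenever }\operatorname{dist}(z,S)\le\delta.\tag{8}$$

The hypothesis removes solutions only from bounded parts of $S$, so we first compress $S$. Fix $y^\circ\in S$, and for $0<\theta<1$ put

$$\ell(z)=1+\theta|z|,\qquad T(z)=\frac{z+\theta|z|y^\circ}{\ell(z)}.$$

Then $|T(z)|\le M:=1/\theta+|y^\circ|$. Since $T(z)$ lies between $z$ and $y^\circ$, we also have $\operatorname{dist}(T(z),S)\le\operatorname{dist}(z,S)$. For a $C^2$ map $e:\mathbb R^n\to V$, define

$$G_1(z)=q(z+\theta|z|y^\circ)-q(z)=\theta|z|\,q'(z)y^\circ+\theta^2|z|^2q(y^\circ),$$

$$G_2(z)=\ell(z)^2e(T(z)),\qquad G(z)=(1-\chi(z/r))(G_1(z)+G_2(z)).$$

Let $|z|\ge r$ and $j\le2$. By homogeneity, $|G_1^{(j)}(z)|\le c\,\theta|z|^{2-j}$ with $c$ independent of $\theta$. For fixed $\theta$ we have $\ell^{(j)}(z)=O(|z|^{1-j})$ and $T^{(j)}(z)=O(|z|^{-j})$, so that $|G_2^{(j)}(z)|\le c_\theta\|e\|\,|z|^{2-j}$. Hence $G$ satisfies (6) if first $\theta$ and then $\|e\|$ are taken small enough.

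By hypothesis, such an $e$ can be chosen with $q(y)+e(y)\notin C$ for all $y\in S$, $|y|\le M$. By compactness, there is $\delta\in(0,r]$ such that this remains true for $\operatorname{dist}(y,S)\le\delta$, $|y|\le M$. If $\operatorname{dist}(z,S)\le\delta$, then $|z|\ge2r$, and so

$$q(z)+G(z)=\ell(z)^2(q+e)(T(z))\notin C.$$

This proves (8).

*Step 2: rescaling.* Write $\varphi=\varphi(t)$, and take the patch

$$g(x)=\big(0,\ \chi(x/(k\varphi))\,t^2G(x/t)\big),\qquad\text{with shell }rt\le|x|\le2k\varphi.$$

Its size is at most a fixed multiple of $\varepsilon$, hence at most $1/k$ for a suitable $\varepsilon$.

Suppose that $x\in R(tu)$, $|x|\le k\varphi$ and $f_0(x)\le t(\beta+\gamma)$. By (7) and Hoffman's lemma, $z=x/t$ satisfies

$$\operatorname{dist}(z,S)\le c_S(\gamma+\Gamma k^2\varphi^2/t),$$

with $c_S>0$ depending only on the linear system defining $S$. For $\gamma=\delta/(2c_S)$ and small $t$, this is at most $\delta$. Then $|z|\ge2r$, so $x$ lies in the shell, and $F(x)-Ax=t^2(q(z)+G(z))\notin C$. This contradicts (2). □

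## 3. CHARACTERIZATION OF DIRECTIONAL LIPSCHITZ CONTINUITY FOR THE OPTIMAL SOLUTIONS

**Theorem 1.** *For arbitrary second-order data and any direction $u$, the following statements are equivalent.*

*(i) Every realization is Lipschitz stable.*

*(ii) There is a positive function $\varphi(t)=o(\sqrt t)$ such that every realization has, for some $\rho>0$ and all small $t>0$, an optimal solution $x(tu)$ of $P_\rho(tu)$, with $|x(tu)|=O(\varphi(t))$.*

*(iii) $H_a$ or $H_n$ holds.*

*Proof.* That (i) implies (ii) is clear.

**(iii) implies (i).** Once Lemma 1 is available, we can follow the argument by contradiction of [8]. Take $x_t$ from Lemma 1, with $S=Z$ under $H_a$ and $S=Y$ under $H_n$, and put $x_0=0$. Then $f_0(x_t)=O(t)$. Under $H_n$ we have more precisely $f_0(x_t)=tv+O(t^2)$.

We claim that there are $\rho,\kappa,t_0>0$ such that, for $0\le t\le t_0$,

$$x\in R(tu),\quad|x|\le\rho,\quad f_0(x)\le f_0(x_t)\quad\Longrightarrow\quad|x|\le\kappa t.$$

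Otherwise there are $t_k\to0$ and $x^k\in R(t_ku)$ with $x^k\to0$, $|x^k|>kt_k$ and $f_0(x^k)\le f_0(x_{t_k})$. We may assume that $x^k/|x^k|\to d$. Dividing the constraints and the last inequality by $|x^k|$ gives $d\in D$.

Dividing (2) by $|x^k|^2$ gives $q(d)\in C$, which is impossible under $H_a$. Under $H_n$, (3) gives for each $\lambda\in\Lambda$

$$q_0(x^k)+\lambda^Tq(x^k)\le O(t_k^2)+o(|x^k|^2).$$

Hence $q_0(d)+\lambda^Tq(d)\le0$ for all $\lambda\in\Lambda$, again a contradiction.

For small $t$, the point $x_t$ is feasible for $P_\rho(tu)$. Optimal solutions therefore exist by compactness, and the claim applies to all of them.

**(ii) implies (iii).** Suppose that $H_a$ and $H_n$ both fail. We may assume $\varphi(t)\ge t$, and we write $\varphi=\varphi(t)$.

Fix $k\ge1$. For all small $t$ we shall find at most two patches, of size at most $1/k$, whose shells are disjoint and shrink to $0$ as $t\downarrow0$. Every assembled realization containing them will have the following property.

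> $(*)$ Either $R(tu)$ does not meet the ball $|x|\le k\varphi$, or one of these shells contains a point $\bar x\in R(tu)$ with $f_0(\bar x)<f_0(x)$ for all $x\in R(tu)$ in that ball.

This suffices. Indeed, choose $t_k\downarrow0$ successively, so that the shells of stage $k$ lie in $|x|\le1/k$ and strictly inside all earlier shells. Assemble all the patches. For any $\rho>0$ and all large $k$, the program $P_\rho(t_ku)$ then has no optimal solution with $|x|\le k\varphi(t_k)$, contrary to (ii).

*Case 1: (4) is not stably solvable on $Z$.* If $Z\ne\emptyset$, apply Lemma 2 with $\beta=+\infty$. If $Z=\emptyset$, Farkas' lemma gives $\mu\in\Omega_0$ with $\mu^Tu<0$. Every $x\in R(tu)$ satisfies $\mu^T(F(x)-Ax)\le t\mu^Tu$, so that $\Gamma|\mu||x|^2\ge t|\mu^Tu|$ by (7). Thus $(*)$ holds for small $t$ with no patch.

From now on (4) is stably solvable on $Z$. As $H_a$ fails, there are a unit vector $d\in D$ and a pair $(w,\sigma)$ with

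$$Aw+\sigma u+q(d)\in K.\tag{9}$$

The remaining cases use a common construction, valid for any such $d,w,\sigma$. Put $\tau=\varphi^{1/2}t^{1/4}$, so that $\varphi=o(\tau)$ and $\tau^2=o(t)$. Take $y\in Z$, a vector $\hat d$ with $A\hat d\in K$, and $\theta\ge0$, all independent of $t$. Define

$$\bar x=\tau d+\varphi\hat d+(t+\sigma\tau^2)y+\tau^2w,$$

$$\xi=\big(\tau^2q_0(d)-q_0(\bar x)-\theta\varphi^2,\ \ \tau^2q(d)-q(\bar x)\big).$$

Since $\bar x/\tau\to d$, we have $\xi=o(\tau^2)$. The correcting patch with value $\xi$ at $\bar x$ therefore has size $o(1)$. In any assembled realization containing it, for small $t$,

$$F(\bar x)-tu=\tau Ad+\varphi A\hat d+(t+\sigma\tau^2)(Ay-u)+\tau^2(Aw+\sigma u+q(d))\in K.$$

So $\bar x$ is feasible. As $ad\le0$, we also have

$$f_0(\bar x)\le t\,ay+\varphi\,a\hat d+\tau^2\big(aw+\sigma ay+q_0(d)\big)-\theta\varphi^2.\tag{10}$$

*Case 2: $Y=\emptyset$.* The linearized program is feasible and unbounded. Take any $y\in Z$ and $\theta=0$, and choose $\hat d$ with $A\hat d\in K$ and $a\hat d\le-k|a|-|ay|-1$. Then (10) gives

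$$f_0(\bar x)\le(-k|a|-1+o(1))\varphi.$$

By (7), $f_0(x)\ge(-k|a|-o(1))\varphi$ on $|x|\le k\varphi$. Hence $(*)$ holds.

*Case 3: $Y\ne\emptyset$, and (4) is not stably solvable on $Y$.* Take $y\in Y$, $\hat d=0$ and $\theta=0$. Then $f_0(\bar x)\le tv+o(t)$. Add the patch of Lemma 2 for $\beta=v$. The two shells are disjoint for small $t$ because $\varphi=o(\tau)$. Every feasible $x$ with $|x|\le k\varphi$ now has $f_0(x)>t(v+\gamma)$, and $(*)$ holds.

*Case 4: (4) is stably solvable on $Y$.* Here we choose $d,w,\sigma$ anew. As $H_n$ fails, some unit vector $d\in D$ satisfies $q_0(d)+\lambda^Tq(d)\le0$ for all $\lambda\in\Lambda$. The linear program

$$\max\{\lambda^Tq(d)\mid\lambda\in K^\circ,\ a+\lambda^TA=0,\ v+\lambda^Tu=0\}$$

is feasible, with value at most $-q_0(d)$. Its dual minimizes $aw+\sigma v$ subject to (9). So (9) has a solution with $aw+\sigma v+q_0(d)\le0$.

With $y\in Y$ and $\hat d=0$, (10) gives $f_0(\bar x)\le tv-\theta\varphi^2$. Fix $\lambda\in\Lambda$. By (3) and (7), every feasible $x$ with $|x|\le k\varphi$ has

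$$f_0(x)\ge tv-(1+|\lambda|)\Gamma k^2\varphi^2.$$

The choice $\theta>(1+|\lambda|)\Gamma k^2$ gives $(*)$. □

In corank zero, the two alternatives merge into one multiplier rule.

**Corollary 1.** *Suppose that the corank is zero. This holds if $J\subset L$, or if $L=\emptyset$ and the equality gradients are linearly independent. Then every realization is Lipschitz stable if and only if some $y\in Z$ has both of the following properties.*

*(a) Either $y=0$, or $\mu^Tq(y)<0$ for all $\mu\in N\setminus V^\perp$.*

*(b) For each $d\in D\setminus\{0\}$ there is a Fritz John multiplier $(\lambda_0,\lambda)$ with*

$$\lambda_0\,ay+\lambda^Tu=0,\qquad\lambda_0q_0(d)+\lambda^Tq(d)>0.$$

*Proof.* By Proposition 1, (4) is stably solvable on $S$ exactly when $S$ contains a point satisfying (a). Hence each of $H_a$ and $H_n$ provides a point $y$ satisfying (a) and (b).

Conversely, let $y$ be such a point. If $y\notin Y$, weak duality forces $\lambda_0=0$ in (b), and $H_a$ holds. If $y\in Y$, each multiplier in (b) has either $\lambda_0>0$ and $\lambda/\lambda_0\in\Lambda$, or $\lambda_0=0$ and $\lambda\in N$. In the latter case, add a large multiple of $\lambda$ to an element of $\Lambda$. Since $\Lambda+N\subset\Lambda$, we obtain $H_n$. □

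Under $H_1$ and $H_2$ we have $Y\ne\emptyset$, $N=\{0\}$ and $C=V$. Statement (iii) then reduces to the curvature inequality in $H_n$, which is the standard sufficient condition [6]. Theorem 1 shows that, in this setting, no weaker condition on the second-order data suffices. The inequality follows from $H_3$, because $D$ lies in the subspace defined by $J$ and the index set $I^*(x^*,u)$ used in the proof in [8]. The theorem of Gauvin and Janin is thus recovered.

The threshold in (ii) is exact. For $\min x^2$ subject to $x^2=t$, every realization has optimal solutions of exact order $\sqrt t$.

Local optimality of $0$ is a conclusion in (i), and is not imposed on realizations. Suppose, however, that the data satisfy the classical second-order sufficient condition, which is (b) without its equation. Then $0$ is a strict local optimum in every realization, including the counterexamples constructed above.

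In the examples, $L=\emptyset$.

**Example 1.** For real $b,c$, consider

$$\min\ x_1+x_2^2\quad\text{s.t.}\quad-x_1\le0,\quad-x_1x_3+bx_2^2+cx_3^2\le0,\quad x_3=t.$$

Here $N=\mathbb R_+(0,1,0)$, so $H_2$ fails. The corank is zero, $\Lambda=(1,0,0)+N$, and

$$Z=\{y_1\ge0,\ y_3=1\},\qquad Y=\{y_1=0,\ y_3=1\},\qquad D=\mathbb R(0,1,0).$$

By Proposition 1, $H_a$ holds exactly when $b>0$, and $H_n$ holds exactly when $b<0$ or $c<0$. Neither alternative can therefore be omitted.

For $b>0$, the point $(0,s,0)$ is at distance $|s|$ from $R(0)$ but violates the constraints only by $bs^2$. So metric subregularity fails, although all realizations are Lipschitz stable.

The criterion fails exactly when $b=0$ and $c\ge0$. For $b=0$ and $c=1$, the displayed program has the solution $(t,0,t)$. Adding $-x_2^3$ to the second constraint leaves the data unchanged, and moves the solution to $(0,t^{2/3},t)$.

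**Example 2.** For $(z,s)\in\mathbb C\times\mathbb R=\mathbb R^3$, consider

$$\min\ \operatorname{Re}z\quad\text{s.t.}\quad(z-s)^2=0,\quad s=t.$$

There is no Kuhn-Tucker multiplier, metric subregularity fails, and the corank is two. On $Z=\{s=1\}$, the inclusion (4) reads $(z-1)^2=0$. The derivative of $q$ vanishes at its only solution, so 2-regularity also fails.

This solution has Brouwer degree two and thus persists under small continuous perturbations. On $D\setminus\{0\}$ we have $s=0$ and $z^2\ne0$. Hence $H_a$ holds, and every realization is Lipschitz stable.

## 4. DINI AND DIRECTIONAL DERIVATIVES OF THE OPTIMAL VALUE FUNCTION

Assume $H_a$ or $H_n$, and let $p(tu|x^*)$ be the optimal value of $P_\rho(tu)$ for small $\rho$. By Theorem 1, two small values of $\rho$ give the same function for small $t$. With our normalization, $p(0|x^*)=0$. Define

$$v_-=\inf\{ay\mid y\in Z,\ q(y)\in C\},\qquad v_+=\inf\{\beta\mid\text{(4) is stably solvable on }Z_\beta\}.$$

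Stable solvability involves only a bounded part of the polyhedron, so $v_+<+\infty$. Taking $e=0$ gives $v\le v_-\le v_+$.

The first infimum is attained. Under $H_n$, it is attained in $Y$, and $v_-=v_+=v$. Under $H_a$, the sets $\{y\in Z_\beta\mid q(y)\in C\}$ are compact for finite $\beta$, since an unbounded sequence would yield a unit vector $d\in D$ with $q(d)\in C$.

**Theorem 2.** *Assume $H_a$ or $H_n$. Every realization satisfies*

$$v_-\le\liminf_{t\downarrow0}\frac{p(tu|x^*)}t\le\limsup_{t\downarrow0}\frac{p(tu|x^*)}t\le v_+,$$

*and a single realization attains both bounds. Thus the directional derivative exists for all realizations if and only if $v_-=v_+$. Under $H_n$,*

$$p(tu|x^*)=t\max_{\lambda\in\Omega_1}(-\lambda^Tu)+O(t^2).$$

*Proof.* By Theorem 1, the quotients $x(tu)/t$ are bounded. Their cluster points $y$ lie in $Z$ and satisfy $q(y)\in C$ by (2). This gives the lower bound.

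If (4) is stably solvable on $Z_\beta$, Lemma 1 gives $p(tu|x^*)\le t\beta+O(t^2)$. This gives the upper bound. Under $H_n$ we may take $\beta=v$, while (3) and Theorem 1 give $p(tu|x^*)\ge tv-O(t^2)$.

It remains to attain both bounds when $v_-<v_+$. Let $y$ attain $v_-$. Then $y\ne0$, since otherwise $0\in Z_0$ and $v_+\le0=v_-$. Choose $(w,\sigma)$ with $Aw+\sigma u+q(y)\in K$, and put

$$\bar x=(t+\sigma t^2)y+t^2w.$$

The correcting patch with value $(0,t^2q(y)-q(\bar x))$ at $\bar x$ has size $O(t)$. In any assembled realization containing it, for small $t$,

$$F(\bar x)-tu=(t+\sigma t^2)(Ay-u)+t^2(Aw+\sigma u+q(y))\in K,\qquad f_0(\bar x)=tv_-+O(t^2).$$

Choose $t_k\downarrow0$ successively, as in the proof of Theorem 1. For odd $k$, use this correcting patch. For even $k$, use the patch of Lemma 2 with $\varphi(t)=t$ and $\beta=\beta_k$, where $v_-\le\beta_k<v_+$ and $\beta_k\to v_+$.

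In the assembled realization, $p(t_ku|x^*)/t_k\le v_-+o(1)$ along odd $k$. By Theorem 1, the optimal solutions satisfy $|x|\le kt_k$ for large $k$. Hence $p(t_ku|x^*)/t_k>\beta_k$ for large even $k$. □

The next statement extends Theorem 3 of [8]. Let $p(tu)$ be the optimal value of $P(tu)$, and let $X_0$ be the set of optimal solutions of $P(0)$.

**Corollary 2.** *Let the $f_i$ be $C^2$ on $\mathbb R^n$, let $X_0\ne\emptyset$, and let the sets $R(tu)$ be uniformly bounded for small $t\ge0$. Suppose that, at each $x^*\in X_0$, $H_a$ or $H_n$ holds and $v_-(x^*)=v_+(x^*)$. Then*

$$\lim_{t\downarrow0}\frac{p(tu)-p(0)}t=\min_{x^*\in X_0}v_-(x^*).$$

*Proof.* By Theorem 1, the compact set $X_0$ consists of strict local optima, so it is finite. The same theorem shows that $P(tu)$ is feasible for small $t$ and that $\limsup_{t\downarrow0}p(tu)\le p(0)$. Optimal solutions of $P(tu)$ therefore exist, and they cluster only in $X_0$. Hence $p(tu)=\min_{x^*\in X_0}p(tu|x^*)$ for small $t$, and Theorem 2 applies. □

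Under $H_a$, the derivative may differ from the value given by the multiplier formula. In Example 1 with $b,c>0$, we have $v_-=v_+=c$, whereas $\max_{\lambda\in\Omega_1}(-\lambda^Tu)=0$. The derivative may also fail to exist.

**Example 3.** Consider

$$\min\ x_1\quad\text{s.t.}\quad x_2-x_1\le0,\quad(x_1-x_2)(2x_2-x_1)\le0,\quad x_2=t.$$

Here $\Omega_1\ne\emptyset$, $D=\{0\}$ and $Z=\{y_1\ge1,\ y_2=1\}$. On $Z$, the inclusion (4) holds for $y_1=1$ and for $y_1\ge2$, and it holds strictly only for $y_1>2$. Thus $H_a$ holds, with $v_-=1$ and $v_+=2$.

Adding $x_2^5\sin(1/x_2)$ to the second constraint gives a Lipschitz stable realization whose lower and upper Dini derivatives are $1$ and $2$.
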